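\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Code size in $b$-symbol read channels]{Code Size in $b$-symbol Read Channels: Stronger Recurrences and Improved Rate Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A_b(n,d,q)$ be the largest size of a $q$-ary code of length $n$ and minimum $b$-symbol distance at least $d$. Verma, Patanker and Singh bounded this quantity by a recurrence which pays a sphere-packing factor for each deleted block. We strengthen their recurrence in two ways. First, we reduce the factor. Second, we introduce a matrix relaxation of $A_b(n,d,q)$ that obeys a recurrence of the same shape and gives a smaller asymptotic rate. For every fixed prime power $q$, fixed $b\geq2$ and relative distance $0<\delta<1-q^{-b}$, the new rate bound is strictly below the lower convex envelope of the sphere-packing, Plotkin and Elias bounds and of the classical--quantum channel bounds imported from the Hamming distance by three standard reductions. It is therefore exponentially smaller than the result of combining any of these bounds with a fixed number of steps of the earlier recurrence. For $\delta=1-q^{-b}-\varepsilon$ and $\varepsilon\to0$, it is within a factor $(1+o(1))\ln(1/\varepsilon)$ of the Gilbert--Varshamov rate. The codes need not be linear.
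\end{abstract}

\maketitle

\section{Introduction}
How large a code of given length and minimum Hamming distance can be is one of the oldest questions of coding theory. For long binary codes, the sphere-packing, Plotkin and Elias bounds were superseded by the two bounds of McEliece, Rodemich, Rumsey and Welch (MRRW) \cite{MRRW}. These were improved in 2026 in \cite{OAI} and by Alrabiah and Guruswami \cite{AG}, whose \emph{pretty good criterion} turns a memoryless symmetric classical--quantum channel into a rate bound. Further developments appear in \cite{ABCR,GJL}. Salmon \cite{Salmon} showed that, for binary codes, the infimum over all channels is the exponent of Delsarte's linear program.

The $b$-symbol distance counts the windows of $b$ consecutive positions on which two words differ. It was defined for $b=2$ by Cassuto and Blaum \cite{CB} and in general by Yaakobi, Bruck and Siegel \cite{YBS}. Sphere-packing and Gilbert--Varshamov bounds are given in \cite{CB,CL,SF}, Singleton bounds in \cite{Chee,DZG}, and a Plotkin bound in \cite{YLF}. Bounds of Johnson, Elias and linear programming type can be found in \cite{EGY,LXY,VPS}. The main theorem of Verma, Patanker and Singh \cite[Theorem 3.3]{VPS} states that
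\begin{equation}\label{old}
A_b(n,d,q)\leq \frac{q^m}{B_b(m,r)}\,A_b(n-m,d-2r-b+1,q)
\end{equation}
for $b\leq d-2r\leq n-m$ and $0\leq r\leq m$, where $B_b(m,r)$ is the size of a ball. The case $b=2$ is due to Chen and Liu \cite{ChenLiu}, and the Hamming prototype to Laihonen and Litsyn \cite{LL}. Asymptotically, \eqref{old} forms convex combinations of a given bound with the sphere-packing bound.

In this paper, we improve \eqref{old} in Theorem \ref{main}. Its first part has a smaller factor whenever $1\leq r<m$. Its second part concerns a quantity $\Theta_b(n,D,q)$ such that $A_b(n,d,q)\leq d\,\Theta_b(n,d-1,q)$ and
$$\Theta_b(n,D,q)\leq\Theta_b(m,2r,q)\,\Theta_b(n-m,D-2r-b+1,q)$$
for $n-m\geq b$ and $D\geq2r+b-1$. The factor $\Theta_b(m,2r,q)$ never exceeds $q^m/B_b(m,r)$. It is exponentially smaller when $q,b$ are fixed and $r/m$ tends to a point of $(0,1-q^{-b})$. Theorem \ref{final} shows that, for $0<\delta<1-q^{-b}$, the resulting rate bound is strictly below every bound in Table \ref{tab1} and even below their lower convex envelope. The comparison includes the infimum over all channels of the Hamming bounds. We make no comparison with the exact optima of the finite linear programs in \cite{EGY,VPS}.

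Our inequality between $A_b$ and $\Theta_b$ is a finite-length matrix version of the argument of \cite{AG}, and its idea belongs to that paper. What is added here is a form that allows correlated coordinates and overlapping windows, the recurrence, and constructions with memory that give the strict gains.

Section \ref{pre} fixes notation, and Section \ref{rec} proves the recurrences. Section \ref{asy} improves the Elias bound and the bounds imported from the Hamming distance. Section \ref{lp} gives bounds of MRRW type and the final comparison.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Bound}&\textbf{Earlier work}&\textbf{Improved in}\\ \hline
Recurrence relation&\cite{ChenLiu,VPS}&Theorem \ref{main}\\ \hline
Sphere-packing&\cite{CB,CL,SF}&Corollary \ref{elias}\\ \hline
Elias&via the Johnson bounds of \cite{LXY,VPS}&Corollary \ref{elias}\\ \hline
Hamming channel bounds&\cite{AG} with the reductions of \cite{VPS}&Theorem \ref{hamming}\\ \hline
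Plotkin&\cite{VPS,YLF}&Theorem \ref{low}\\ \hline
\end{tabular}
\medskip
\caption{Upper bounds for the $b$-symbol distance. The last four improvements concern the asymptotic rate.}\label{tab1}
\end{table}

\section{Preliminaries}\label{pre}
We fix a prime power $q$ and an integer $b\geq2$, and put $Q=q^b$ and $\theta=1-1/Q$. Entropies and $\log$ are to base $q$, while $\ln$ is the natural logarithm. We also fix a nontrivial additive character $\psi$ of $\F_q$.

The $i$-th \emph{window} of $x\in\F_q^n$ is $(x_i,\dots,x_{i+b-1})$, with indices modulo $n$. Let $\pi(x)\in(\F_q^b)^n$ be the list of windows. Set $w_b(x)=w_H(\pi(x))$ and $d_b(x,y)=w_b(x-y)$, and let $B_b(n,r)$ be the number of words with $w_b\leq r$. A single word counts as a code of every minimum distance.

Let $w_b^+(x)$ be the number of nonzero windows with $1\leq i\leq n$ when $x$ is continued by zeros instead of cyclically. This weight satisfies the triangle inequality, and $w_b^+\leq w_b$. Let $B_b^+(n,r)$ be the number of words with $w_b^+\leq r$, where $B_b^+(0,r)=1$.

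The asymptotic rate is
$$R(\delta)=\limsup_{n\to\infty}\tfrac1n\log A_b(n,\lceil\delta n\rceil,q).$$
For $0<z\leq1$, let $M_z$ be the following matrix indexed by $\F_q^{b-1}$. For $a\in\F_q^b$, the entry in row $(a_1,\dots,a_{b-1})$ and column $(a_2,\dots,a_b)$ is $1$ if $a=0$ and $z$ otherwise. All other entries vanish. Let $\lambda(z)\geq1$ be its Perron eigenvalue, and put
$$h(\omega)=\inf_{0<z\leq1}\bigl(\log\lambda(z)-\omega\log z\bigr).$$
The function $h$ is concave and nondecreasing, with values in $[0,1]$. Since $\lambda(z)\to1$ as $z\to0$, we have $h(\omega)\to0$ as $\omega\to0$. For $n\geq b$, the identity $\tr M_z^n=\sum_xz^{w_b(x)}$ gives
\begin{equation}\label{ball}
B_b(n,\omega n)\leq q^{nh(\omega)+b-1}.
\end{equation}

By a \emph{chain} we mean a process on $\F_q$ with positive transition probabilities $P(s|c)$, where the \emph{context} $c\in\F_q^{b-1}$ consists of the preceding $b-1$ symbols.

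\begin{lemma}\label{gibbs}
For $0<\omega<\theta$, there is a chain whose stationary window law $\nu$ has $\nu(0)=1-\omega$ and whose entropy rate $H_0$ satisfies $h(\omega)\leq H_0<1$.
\end{lemma}
\begin{proof}
Let $v$ be the right Perron vector of $M_z$, and pass from context $c$ to $c'$ with probability $M_z(c,c')v_{c'}/(\lambda(z)v_c)$. Let $\omega(z)$ be the stationary probability of a nonzero window. The entropy rate is $\log\lambda(z)-\omega(z)\log z\geq h(\omega(z))$. It is at most $1$, so $\omega(z)\to0$ as $z\to0$. Since $\omega(z)$ is continuous and $\omega(1)=\theta$, some $z$ has $\omega(z)=\omega$. This chain is not uniform, so $H_0<1$.
\end{proof}

The Gilbert--Varshamov bound $A_b(n,d,q)\geq q^n/B_b(n,d-1)$ of \cite{CB,SF} now yields
\begin{equation}\label{gv}
R(\delta)\geq1-h(\delta)>0\qquad(0<\delta<\theta).
\end{equation}
(The variant in \cite[Corollary 4.10]{VPS} cannot be used, since for $d=1$ it asserts $A_b\geq q^{bn}$.) We write the asymptotic sphere-packing, Plotkin and Elias bounds as
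\begin{equation}\label{known}
1-h(\delta/2),\qquad1-\delta/\theta,\qquad1-h(\omega_\delta),\quad\text{where }\omega_\delta=\theta\bigl(1-\sqrt{1-\delta/\theta}\bigr).
\end{equation}
The last one comes from averaging the restricted Johnson bound \cite[Corollary 4.5]{VPS} over translates. By \eqref{ball}, using $h$ for the exponent of a ball can only favor these earlier bounds.

Next, consider matrices acting on $\mathbb C^{\F_q^n}\otimes\mathbb C^k$, where $k\geq1$ is arbitrary. Such a matrix $X$ has $k\times k$ blocks $X_{xy}$ indexed by pairs of words. For $T\subseteq\F_q^n$, let $P_T$ be the coordinate projection onto the blocks indexed by $T$, and write $P_x=P_{\{x\}}$. Put $\overline X=\sum_xP_xXP_x$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. A \emph{density matrix} is a positive semidefinite matrix of trace one, and its entropy $S(\cdot)$ is the Shannon entropy $H(\cdot)$ of its eigenvalues.

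\begin{definition}
A \emph{template} of length $n$ is a density matrix $\rho$ on $\mathbb C^{\F_q^n}\otimes\mathbb C^k$. Its \emph{spread}, \emph{cost} and \emph{entropic cost} are
\begin{gather*}
\D_b(\rho)=\sum_{x,y}d_b(x,y)\,\|(\rho^{1/2})_{xy}\|_2^2,\\
\kappa(\rho)=q^n\rank(\rho)\max_x\|\rho_{xx}\|,\qquad\chi(\rho)=n-S(\overline\rho)+S(\rho).
\end{gather*}
For real $D\geq0$, let $\Theta_b(n,D,q)=\inf\{\kappa(\rho):\D_b(\rho)\leq D\}$.
\end{definition}

The numbers $\|(\rho^{1/2})_{xy}\|_2^2$ form a probability distribution on pairs of words, so the spread is an average distance. The formula for $\D_b$ makes sense for every positive semidefinite matrix and is homogeneous of degree one. We have $1\leq\Theta_b(n,D,q)\leq q^n$. The lower bound follows from $\tr\rho_{xx}\leq\rank(\rho)\|\rho_{xx}\|$, and the upper bound from $k=1$, $\rho=P_0$.

We use three standard results.
\begin{enumerate}[(F1)]
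\item For Hermitian $K$, the function $X\mapsto\tr(X^{1/2}KX^{1/2}K)$ is concave on positive semidefinite matrices \cite{Lieb,WY}.
\item For $X,Y\succeq0$, we have $\|X^{1/2}-Y^{1/2}\|_2^2\leq\|X-Y\|_1$ \cite{PS}.
\item If the density matrices $\tau_1,\dots,\tau_l$ all have entropy $s$, and $\Gamma_{ij}=\tr(\tau_i^{1/2}\tau_j^{1/2})$, then
$$S\Bigl(\frac1l\sum_i\tau_i\Bigr)\leq s+S(\Gamma/l)\leq s+\log l.$$
This is the monotonicity of the Holevo quantity under partial trace \cite[Chapters 11 and 12]{NC}, applied to the purifications $\tau_i^{1/2}$.
\end{enumerate}

\section{Recurrence relations on code size}\label{rec}
We need three lemmas. The first describes the effect of joining two blocks.

\begin{lemma}\label{join}
If $u\in\F_q^l$ with $l\geq b$ and $z\in\F_q^m$ with $m\geq1$, then
$$w_b(u,z)\leq w_b(u)+w_b^+(z)+b-1.$$
\end{lemma}
\begin{proof}
The first $l-b+1$ windows of $(u,z)$ are the windows of $u$ that do not wrap around. The next $b-1$ windows contribute at most $b-1$. For $1\leq i\leq m$, the window starting at $l+i$ consists of $z_i,\dots,z_{\min(i+b-1,m)}$, followed by $u_1,\dots,u_e$ if $e=i+b-1-m$ is positive. If its $z$-part is nonzero, it is counted by $w_b^+(z)$. If only its $u$-part is nonzero, then $1\leq e\leq b-1$ and the wrapping window of $u$ that ends at $u_e$ is nonzero. Different values of $i$ give different values of $e$, and the result follows.
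\end{proof}

The next two lemmas hold also for $b=1$, with the same proofs. For a template $\rho$, write $\rho_T=P_T\rho P_T$.

\begin{lemma}\label{restrict}
For every nonempty $C\subseteq\F_q^n$,
$$\frac1{|C|}\sum_{y\in\F_q^n}\D_b(\rho_{C+y})\leq\D_b(\rho).$$
\end{lemma}
\begin{proof}
Let $P_{i,a}$ be the projection onto the words whose $i$-th window is $a$. For $X\succeq0$,
$$\D_b(X)=n\tr X-\sum_{i,a}\tr(X^{1/2}P_{i,a}X^{1/2}P_{i,a}),$$
so $\D_b$ is convex by (F1). Let $(e_y)$ be the standard basis of an additional copy of $\mathbb C^{\F_q^n}$, which we regard as part of the auxiliary space $\mathbb C^k$. Put
$$V=|C|^{-1/2}\sum_yP_{C+y}\otimes e_y.$$
Every word lies in exactly $|C|$ of the sets $C+y$, so $V^*V=I$. Hence $(V\rho V^*)^{1/2}=V\rho^{1/2}V^*$. Since also $VP_{i,a}=(P_{i,a}\otimes I)V$, we obtain $\D_b(V\rho V^*)=\D_b(\rho)$.

Changing the signs of some of the $e_y$ does not alter the spread. The average of $V\rho V^*$ over all sign changes is $\bigoplus_y|C|^{-1}\rho_{C+y}$. Its spread is the left side of the lemma, and convexity completes the proof.
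\end{proof}

\begin{lemma}\label{diag}
For every $T\subseteq\F_q^n$, we have $\sum_x\|(\rho_T^{1/2})_{xx}\|_2^2\leq q^{-n}\kappa(\rho)$.
\end{lemma}
\begin{proof}
Let $X=\rho_T^{1/2}$, let $\Pi$ be the projection onto its range, and let $\mu=\max_x\|\rho_{xx}\|$. We have $\|XP_xX\|=\|P_xX^2P_x\|\leq\mu$, and so $XP_xX\preceq\mu\Pi$. Therefore
\[\sum_x\|X_{xx}\|_2^2=\sum_x\tr(P_xXP_xX)\leq\mu\sum_x\tr(P_x\Pi)=\mu\rank(\rho_T)\leq\mu\rank(\rho).\qedhere\]
\end{proof}

\begin{theorem}\label{main}
Let $m\geq1$ and $n-m\geq b$.
\begin{enumerate}[(i)]
\item For integers $0\leq j\leq m$ and $r\geq0$ with $d-2r-j\geq b$,
$$A_b(n,d,q)\leq\frac{q^{m-j}}{B_b^+(m-j,r)}\,A_b(n-m,d-2r-j-b+1,q).$$
\item For real $D,r\geq0$,
\begin{align}
A_b(n,d,q)&\leq\frac d{d-D}\,\Theta_b(n,D,q)&&\text{if }D<d,\label{code}\\
\Theta_b(n,D,q)&\leq\Theta_b(m,2r,q)\,\Theta_b(n-m,D-2r-b+1,q)&&\text{if }D\geq2r+b-1,\label{new}\\
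\Theta_b(m,2r,q)&\leq q^m/B_b(m,r).\label{factor}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $C$ be a code of size $A_b(n,d,q)$ and minimum distance at least $d$.

(i) Put $T=\F_q^j\times\{z\in\F_q^{m-j}:w_b^+(z)\leq r\}$. A difference of two elements of $T$ has $w_b^+\leq j+2r$. By averaging, some translate of $T$ contains the last $m$ symbols of at least $|C||T|/q^m$ codewords. If $(u,z)$ and $(u',z')$ are two distinct such codewords, Lemma \ref{join} gives
$$d_b(u,u')\geq d-2r-j-b+1\geq1.$$
Their prefixes are thus distinct and form a code of length $n-m$ with this distance. As $|T|=q^jB_b^+(m-j,r)$, part (i) follows.

(ii) Let $\D_b(\rho)\leq D$. The blocks of $\rho_{C+y}^{1/2}$ vanish unless both indices lie in $C+y$, and distinct words of $C+y$ are at distance at least $d$. By Lemma \ref{diag},
$$\D_b(\rho_{C+y})\geq d\bigl(\tr\rho_{C+y}-q^{-n}\kappa(\rho)\bigr).$$
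Sum over $y$, and use $\sum_y\tr\rho_{C+y}=|C|$ and Lemma \ref{restrict}. This gives $D\geq d(1-\kappa(\rho)/|C|)$, which proves \eqref{code}.

If $\rho_1$ and $\rho_2$ have lengths $n-m$ and $m$, then $\rho_1\otimes\rho_2$ is a template of length $n$ and cost $\kappa(\rho_1)\kappa(\rho_2)$. Its distribution on pairs of words is the product of the two distributions. By Lemma \ref{join}, its spread is at most $\D_b(\rho_1)+\D_b(\rho_2)+b-1$. This proves \eqref{new}.

Finally, let $f$ be the indicator vector of a ball of radius $r$ in $\F_q^m$. The template $\rho=ff^*/B_b(m,r)$ has rank one and equals its own square root. Its spread is at most $2r$ and its cost is $q^m/B_b(m,r)$, which proves \eqref{factor}.
\end{proof}

\begin{corollary}
Inequality \eqref{old} holds with $B_b^+(m,r)$ in place of $B_b(m,r)$, and $B_b^+(m,r)>B_b(m,r)$ for integers $1\leq r<m$.
\end{corollary}
\begin{proof}
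The case $m=0$ is trivial, and otherwise we take $j=0$ in part (i). We have $w_b^+\leq w_b$, and the word consisting of $r$ ones followed by $m-r$ zeros has $w_b^+=r<w_b$.
\end{proof}

\begin{example}
For $q=2$, we have $B_3(11,4)=23$. Thus \eqref{old} bounds $A_3(n,d,2)$ by $\frac{2048}{23}A_3(n-11,d-10,2)$, with a factor larger than $89$. Part (i) with $m=11$, $j=8$ and $r=0$ gives $8A_3(n-11,d-10,2)$.
\end{example}

Part (i) is an elementary code--anticode argument, as in \cite{Delsarte,LL}. All the rate improvements below come from part (ii).

\section{Asymptotic bounds for the $b$-symbol distance}\label{asy}
We now study
$$U(\delta)=\limsup_{n\to\infty}\tfrac1n\log\Theta_b(n,\delta n,q).$$

\begin{proposition}\label{convex}
The function $U:[0,\infty)\to[0,1]$ is nonincreasing and convex, and $U(\theta)=0$. For $\delta>0$, it is continuous and $R(\delta)\leq U(\delta)$.
\end{proposition}
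\begin{proof}
Monotonicity is clear. Let $\delta=t\delta_1+(1-t)\delta_2$ with $\delta_1<\delta_2$ and $0<t<1$. For $m=\lceil tn+(b-1)/(\delta_2-\delta_1)\rceil$, we have $\delta_1m+\delta_2(n-m)+b-1\leq\delta n$. Thus \eqref{new} gives convexity, and hence continuity on $(0,\infty)$. The template with $k=1$ and all entries $q^{-n}$ has spread $\theta n$ and cost $1$. Finally, \eqref{code} gives $R(\delta)\leq U(\delta')$ for $\delta'<\delta$, and we let $\delta'\to\delta$.
\end{proof}

The next lemma replaces ranks by entropies. Its proof uses typical projections in the usual way \cite[Chapter 12]{NC}.

\begin{lemma}\label{entropy}
Let $\delta>0$. If there are templates of lengths $m\to\infty$ with spread at most $(\delta+o(1))m$ and entropic cost at most $(c+o(1))m$, then $U(\delta)\leq c$.
\end{lemma}
\begin{proof}
By monotonicity and continuity, it suffices to prove that
\begin{equation}\label{single}
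U\bigl((\D_b(\rho)+b-1)/m\bigr)\leq\chi(\rho)/m
\end{equation}
for a fixed template $\rho$ of length $m\geq b$. Put $\tau=\rho^{\otimes l}$. By Lemma \ref{join}, $\D_b(\tau)\leq l(\D_b(\rho)+b-1)$.

Fix $\varepsilon>0$. Let $\Pi$ be the spectral projection of $\tau$ for the eigenvalues at least $q^{-l(S(\rho)+\varepsilon)}$. Let $\Pi'$ be the spectral projection of $\overline\tau=\overline\rho^{\otimes l}$ for the eigenvalues at most $q^{-l(S(\overline\rho)-\varepsilon)}$. Note that $\Pi'$ is block diagonal. By the law of large numbers, $\tr(\tau\Pi)\to1$ and $\tr(\tau\Pi')=\tr(\overline\tau\Pi')\to1$ as $l\to\infty$. Hence $Y=\Pi'\Pi\tau^{1/2}$ satisfies
$$\|Y-\tau^{1/2}\|_2\leq\|(I-\Pi')\tau^{1/2}\|_2+\|(I-\Pi)\tau^{1/2}\|_2\to0.$$
The template $\tau'=YY^*/\tr(YY^*)$ therefore has $\|\tau'-\tau\|_1\to0$, and (F2) gives $\|\tau'^{1/2}-\tau^{1/2}\|_2\to0$. The seminorm $(\sum d_b(x,y)\|X_{xy}\|_2^2)^{1/2}$ is at most $\sqrt{ml}\,\|X\|_2$, so $\D_b(\tau')\leq\D_b(\tau)+o(l)$.

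The rank of $\tau'$ is at most $q^{l(S(\rho)+\varepsilon)}$. Since $YY^*\preceq\Pi'\tau\Pi'$, the diagonal blocks of $YY^*$ have norm at most $q^{-l(S(\overline\rho)-\varepsilon)}$. Thus $\kappa(\tau')\leq(1+o(1))q^{l(\chi(\rho)+2\varepsilon)}$. Lengths not divisible by $m$ are reached by \eqref{new} with $r=0$, at a bounded loss. Letting $\varepsilon\to0$ and using continuity proves \eqref{single}.
\end{proof}

Our first construction builds a template one symbol at a time. For each context $c$, choose a real orthogonal matrix $O_c$ indexed by $\F_q$. Choose also a probability vector $\eta$ on $\F_q$, and put
$$N_{c,c'}=O_c\operatorname{diag}(\sqrt\eta)\,O_{c'}^{\mathsf T}.$$
The squares of the entries of $N_{c,c'}$ sum to one. They define a process of pairs of symbols: when the two sequences have contexts $c$ and $c'$, the next pair is $(s,s')$ with probability $N_{c,c'}(s,s')^2$.

\begin{theorem}\label{markov}
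Suppose that no entry of any $N_{c,c'}$ vanishes. Let $\mu$ be the stationary law of a pair of windows of this process. Let $H_1$ be the entropy rate of the chain with transition probabilities $\sum_uO_c(s,u)^2\eta_u$. Then
$$U\Bigl(1-\sum_a\mu(a,a)\Bigr)\leq1-H_1+H(\eta).$$
\end{theorem}
\begin{proof}
For $x\in\F_q^m$, let $c_i(x)=(x_{i-b+1},\dots,x_{i-1})$, where now $x_j=0$ for $j\leq0$. Define $V(x,u)=\prod_iO_{c_i(x)}(x_i,u_i)$. The inner product of rows $x$ and $y$ of $V$ is a product of inner products of rows of the matrices $O_c$. It is $1$ if $x=y$. Otherwise the contexts agree at the first position where $x$ and $y$ differ, and that factor is zero. Thus $V$ is orthogonal.

Let $\rho=V\operatorname{diag}(\eta)^{\otimes m}V^{\mathsf T}$. Then $S(\rho)=mH(\eta)$, and
$$\rho_{xx}=\prod_i\sum_uO_{c_i(x)}(x_i,u)^2\eta_u,\qquad(\rho^{1/2})_{xy}=\prod_iN_{c_i(x),c_i(y)}(x_i,y_i).$$
The first formula gives $S(\overline\rho)=mH_1+o(m)$. The second shows that the distribution defining the spread is our process of pairs. Its windows form an irreducible aperiodic Markov chain, and only $b-1$ windows wrap around. Hence $\D_b(\rho)/m\to1-\sum_a\mu(a,a)$, and Lemma \ref{entropy} applies.
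\end{proof}

In the next proof, a gain of order $t$ is bought at a price of order $t^2\log(1/t)$. The same balance makes the second MRRW bound stronger than the Elias bound for the Hamming distance. Here we must also show that memory does not cancel the gain.

\begin{corollary}[Strict improvement of the Elias bound]\label{elias}
For $0<\delta<\theta$,
$$U(\delta)<1-h(\omega_\delta)\leq1-h(\delta/2).$$
\end{corollary}
\begin{proof}
Let $\omega=\omega_\delta$, so that $2\omega-\omega^2/\theta=\delta$. The second inequality holds since $\omega\geq\delta/2$. Take $P$, $\nu$ and $H_0$ from Lemma \ref{gibbs}. By the Cauchy--Schwarz inequality,
$$1-\sum_a\nu(a)^2\leq1-(1-\omega)^2-\frac{\omega^2}{Q-1}=\delta.$$
Choose $O_c$ with first column $\sqrt{P(s|c)}$, and write its second column as $\sqrt{P(s|c)}\,\xi(s|c)$. Then $\sum_sP(s|c)\xi(s|c)=0$, and $\xi$ is not identically zero. Take $\eta=(1-t^2,t^2,0,\dots,0)$ with $t\geq0$ small. We get
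$$N_{c,c'}(s,s')^2=P(s|c)P(s'|c')\bigl(\sqrt{1-t^2}+t\,\xi(s|c)\xi(s'|c')\bigr)^2>0.$$
Moreover, $H_1=H_0+O(t^2)$ and $H(\eta)=O(t^2\log(1/t))$.

Let $K$ be the transition matrix on windows, which takes $(a_1,c)$ to $(c,s)$ with probability $P(s|c)$. Let $L$ be obtained by multiplying this entry by $\xi(s|c)$. The transition matrix on pairs of windows is
$$K\otimes K+2t\,L\otimes L+O(t^2).$$
Its stationary law $\mu_t$ is smooth in $t$, and $\mu_0=\nu\otimes\nu$. Differentiating the stationarity equation gives
$$\mu_0'(I-K\otimes K)=2(\nu L)\otimes(\nu L),$$
where the entries of $\mu_0'$ sum to zero. The vectors $g_j=\nu LK^j$ have sum zero, so they decay geometrically. The unique solution with sum zero is therefore $\mu_0'=2\sum_{j\geq0}g_j\otimes g_j$. It follows that
$$\beta:=\sum_a\mu_0'(a,a)=2\sum_{j\geq0}\|g_j\|_2^2>0,$$
because $g_0(c,s)=\nu(c,s)\xi(s|c)$ is not identically zero.

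Thus $1-\sum_a\mu_t(a,a)\leq\delta-\beta t/2$ for small $t>0$. Theorem \ref{markov}, convexity and $U(\theta)=0$ give
$$U(\delta)\leq\frac{\theta-\delta}{\theta-\delta+\beta t/2}\bigl(1-H_0+O(t^2\log(1/t))\bigr).$$
Since $H_0<1$, this is less than $1-H_0\leq1-h(\omega)$ for small $t>0$.
\end{proof}

In particular, $U(2\omega)<1-h(\omega)$ for $0<\omega<\theta$; if $2\omega\geq\theta$, this holds because $U(2\omega)=0$. By \eqref{ball}, the two sides of \eqref{factor} differ exponentially when $m\to\infty$ and $r/m\to\omega$.

We turn to bounds imported from the Hamming distance. For $l\in\{q,Q\}$, consider templates of length one over $\F_l$, with Hamming spread $\D_1$ and with $\chi(\rho)=\log l-S(\overline\rho)+S(\rho)$. Define
$$J_l(\delta)=\inf\{\chi(\rho):\D_1(\rho)\leq\delta\}.$$
The matrix $\overline\rho$ is an average of $l$ unitary conjugates of $\rho$, so $J_l\geq0$ by (F3). Both $\D_1$ and $\chi$ are affine under weighted direct sums, so $J_l$ is convex. The constant template gives $J_l(1-1/l)=0$.

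The function $J_l$ is at most every bound supplied by the pretty good criterion of \cite{AG}. Indeed, let a channel have output states $W_x$ with average $W$, and put $\rho_{xy}=l^{-1}W_x^{1/2}W_y^{1/2}$. Then $\rho$ and $W$ have the same nonzero eigenvalues, and $(\rho^{1/2})_{xy}=l^{-1}W_x^{1/2}W^{-1/2}W_y^{1/2}$. So $\chi(\rho)$ is the Holevo information of the channel, and $\D_1(\rho)$ is the error probability of its pretty good measurement, both for uniform input.

There are three standard reductions to the Hamming distance, all recorded in \cite{VPS}. They are the inequality $d_H\geq d_b/b$, the map $\pi$, and $\pi$ followed by the simplex code of length $N=(Q-1)/(q-1)$. Applied to $J_l$, they lead to the expressions
\begin{equation}\label{imports}
J_q(\delta/b),\qquad J_Q(\delta),\qquad NJ_q(q^{b-1}\delta/N).
\end{equation}

\begin{theorem}\label{hamming}
For $0<\delta<\theta$, the value $U(\delta)$ is smaller than each expression in \eqref{imports}. More precisely,
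\begin{enumerate}[(i)]
\item $U(\delta)\leq J_q\bigl(1-(1-\delta)^{1/b}\bigr)<J_q(\delta/b)$;
\item $U(\delta)\leq J_Q(\delta)-\dfrac{(1-\delta/\theta)^4}{q^2\ln q}$;
\item $J_Q(\delta)\leq NJ_q(q^{b-1}\delta/N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $\rho_0$ has length one over $\F_q$ and $m\geq b$, then $\rho_0^{\otimes m}$ has spread $m(1-(1-\D_1(\rho_0))^b)$ and entropic cost $m\chi(\rho_0)$. Lemma \ref{entropy} gives the first inequality. Together with \eqref{gv}, it shows that $J_q>0$ on $(0,1-1/q)$. Being convex and zero at $1-1/q$, the function $J_q$ is strictly decreasing on this interval. It remains to note that $\delta/b<1-(1-\delta)^{1/b}<1-1/q$.

(ii) Identify $\F_Q$ with $\F_q^b$. On a space of words over $\F_q$, write $Z_v=\sum_x\psi(v\cdot x)P_x$. Let $\rho_0$ have length one over $\F_Q$, with $\D_1(\rho_0)\leq\delta$, and put $f(v)=\tr(\rho_0^{1/2}Z_v\rho_0^{1/2}Z_v^*)$. Then $f(0)=1$, and the average of $f$ is $1-\D_1(\rho_0)$. Hence some $v\neq0$ has
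$$f(v)\geq\frac{Q(1-\delta)-1}{Q-1}=1-\delta/\theta=:\alpha.$$
Relabel the alphabet by linear bijections to obtain copies $\rho_1,\rho_2$ of $\rho_0$ for which this vector is $e_2$ and $-e_1$, respectively. Put
$$\tau=\rho_1\otimes\rho_2,\qquad w=(e_2,-e_1),\qquad\tau'=\frac1q\sum_{c\in\F_q}Z_{cw}\tau Z_{cw}^*.$$
For these $q$ conjugates of $\tau$, the matrix $\Gamma$ in (F3) has unit diagonal and $\Gamma_{01}\geq\alpha^2$. Thus $\Gamma/q$ has an eigenvalue at least $(1+\alpha^2)/q$, and its spectrum is at $\ell_1$-distance at least $2\alpha^2/q$ from the uniform distribution. Pinsker's inequality and (F3) give
\begin{equation}\label{gain}
S(\tau')\leq2S(\rho_0)+1-2\gamma,\qquad\text{where }\gamma=\frac{\alpha^4}{q^2\ln q}.
\end{equation}

For even $n\geq b$, let $\rho=\tau^{\otimes n/2}$, a template over $\F_Q$ of length $n$. Let $C=\pi(\F_q^n)$ and $\rho'=\sum_T\rho_T$, where $T$ runs over the cosets of $C$. Choose coset representatives $t$, and identify $\pi(x)+t$ with $(x,t)$. Moving $t$ into the auxiliary index makes $\rho'$ a template over $\F_q$ of length $n$, with $\overline{\rho'}=\overline\rho$. Within a coset, the Hamming distance becomes $d_b$. Lemma \ref{restrict} for the Hamming distance over $\F_Q$ therefore gives
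$$\D_b(\rho')=\sum_T\D_1(\rho_T)\leq\D_1(\rho)\leq\delta n.$$

The matrix $\rho'$ is the average of $Z_v\rho Z_v^*$ over $v\in C^\perp$, an $\F_q$-space of dimension $(b-1)n$. The second symbol of a window is the first symbol of the next one. Hence $C^\perp$ contains the $n/2$ copies of $w$ placed on windows $2i-1$ and $2i$. Averaging over their span gives $\tau'^{\otimes n/2}$. By (F3), averaging further over the cosets of this span adds at most $(b-1)n-n/2$ to the entropy. With \eqref{gain}, we obtain $S(\rho')\leq n(S(\rho_0)+b-1-\gamma)$. Consequently,
$$\chi(\rho')=n-nS(\overline{\rho_0})+S(\rho')\leq n(\chi(\rho_0)-\gamma).$$
Apply Lemma \ref{entropy}. Since $\gamma$ does not depend on $\rho_0$, we may take the infimum over $\rho_0$.

(iii) Let $\rho_0$ have length one over $\F_q$, with $\D_1(\rho_0)\leq q^{b-1}\delta/N$. Apply the coset construction of (ii) to $\rho_0^{\otimes N}$, taking for $C$ the simplex code. It has dimension $b$, and all its nonzero weights are $q^{b-1}$. The result is a template $\rho'$ of length one over $\F_Q$. Lemma \ref{restrict} gives $\D_1(\rho')\leq\delta$, and (F3) gives $S(\rho')\leq NS(\rho_0)+N-b$. Hence $\chi(\rho')\leq N\chi(\rho_0)$.
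\end{proof}

\section{$b$-symbol bounds of MRRW type}\label{lp}
At large distances, we use templates that are diagonal in the Fourier basis. This choice parallels the eigenvalue proofs of the first MRRW bound in \cite{FT,NS}.

\begin{lemma}\label{fourier}
Let $n\geq b$, and let $V_i\subseteq\F_q^n$ consist of the words supported in the $i$-th window. For every distribution $p$ on $\F_q^n$, there is a template with $\kappa=|\operatorname{supp}p|$, $\chi=H(p)$ and spread
$$n-\frac1Q\sum_{i=1}^n\sum_{s\in V_i}\sum_u\sqrt{p(u)p(u+s)}.$$
\end{lemma}
\begin{proof}
Take $\rho_{xy}=q^{-n}\sum_up(u)\psi(u\cdot(x-y))$. Its eigenvalues are the $p(u)$ and its diagonal entries are $q^{-n}$, which gives $\kappa$ and $\chi$. The probability that the $i$-th windows of $x$ and $y$ agree is
\[q^{-n}\sum_{z\in V_i^\perp}\Bigl|\sum_u\sqrt{p(u)}\,\psi(u\cdot z)\Bigr|^2=\frac1Q\sum_{u-u'\in V_i}\sqrt{p(u)p(u')}.\qedhere\]
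\end{proof}

\begin{corollary}\label{explicit}
Let $P$ be a positive $q\times q$ stochastic matrix with stationary law $\nu$, and let $M_{ac}=\sqrt{P_{ac}}$. If $\delta>0$ and $1-\delta\leq Q^{-1}\sum_{a,c}\nu_a((M^{b+1})_{ac})^2$, then
$$R(\delta)\leq U(\delta)\leq-\sum_{a,c}\nu_aP_{ac}\log P_{ac}.$$
\end{corollary}
\begin{proof}
Let $p$ be the law of $n$ steps of the stationary Markov chain. The agreement probability in Lemma \ref{fourier} is $Q^{-1}\sum(\sum\sqrt{p(u)})^2$, where the inner sum is over the symbols inside the window and the outer sum is over the others. For $2\leq i\leq n-b$, this equals $Q^{-1}\sum_{a,c}\nu_a((M^{b+1})_{ac})^2$, with $a=u_{i-1}$ and $c=u_{i+b}$. Now apply Lemma \ref{entropy}.
\end{proof}

Let $\mathcal B=\{v\in\F_q^b:v_1\neq0\}$. If the last nonzero entry of $v\in\mathcal B$ is in position $l$, put $n_v=b-l+1$. For $n\geq2b$, let $v^{(i)}\in\F_q^n$ be $v$ placed in the $i$-th window. These words are distinct, and $v^{(i)}$ lies in $n_v$ of the spaces $V_j$. Define $\sigma>0$ by
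$$Q^2\sigma^2=\sum_{v\in\mathcal B}n_v^2=\sum_{|j|<b}(q^{b-|j|}-1).$$
Both sums count, up to translation, a nonzero word together with an ordered pair of windows containing its support.

\begin{corollary}[Extension of the Plotkin range]
If $n\geq2b$ and $d>\theta n-\sigma\sqrt n$, then
$$A_b(n,d,q)\leq\frac{d\,\bigl(1+(q-1)q^{b-1}n\bigr)}{d-\theta n+\sigma\sqrt n}.$$
\end{corollary}
\begin{proof}
Take $p(0)=1/2$ and $p(v^{(i)})=n_v^2/(2nQ^2\sigma^2)$ in Lemma \ref{fourier}. Keep the terms with $s=0$, and for $s\neq0$ keep those with $u\in\{0,-s\}$. The spread is at most $\theta n-\sigma\sqrt n$, and \eqref{code} applies.
\end{proof}

\begin{theorem}\label{low}
For fixed $q$ and $b$, as $\varepsilon\to0^+$,
$$(1-o(1))\frac{\varepsilon^2}{2\sigma^2\ln q}\leq R(\theta-\varepsilon)\leq U(\theta-\varepsilon)\leq(1+o(1))\frac{\varepsilon^2\ln(1/\varepsilon)}{2\sigma^2\ln q}.$$
Moreover, $U(\delta)<1-\delta/\theta$ for every $0<\delta<\theta$.
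\end{theorem}
\begin{proof}
Let $t>0$ be small, and let $Y_1,\dots,Y_n$ be independent random words with
$$\Pr[Y_i=0]=1-t,\qquad\Pr[Y_i=v^{(i)}]=\frac{t\,n_v^2}{Q^2\sigma^2}\quad(v\in\mathcal B).$$
Let $p_i$ be the law of $Y_i$ and $p$ the law of $\sum_iY_i$. Then $H(p)\leq n(H(t,1-t)+bt)$. Since $p$ is a mixture of translates of $p_i$, the Cauchy--Schwarz inequality gives, for $s=v^{(i)}$,
$$\sum_u\sqrt{p(u)p(u+s)}\geq\sum_u\sqrt{p_i(u)p_i(u+s)}\geq\frac{2n_v\sqrt{t(1-t)}}{Q\sigma}.$$
By Lemmas \ref{fourier} and \ref{entropy},
$$U\bigl(\theta-2\sigma\sqrt{t(1-t)}\bigr)\leq H(t,1-t)+bt.$$
The small solution of $2\sigma\sqrt{t(1-t)}=\varepsilon$ is $t=(1+o(1))\varepsilon^2/(4\sigma^2)$, and the upper bound follows.

The lower bound is an expansion of \eqref{gv}. For a uniform word, two windows at offset $|j|<b$ are both zero with probability $q^{-b-|j|}$, and disjoint windows are independent. So $w_b$ has mean $\theta n$ and variance $\sigma^2n$ when $n\geq2b$. The functions $\frac1n\ln\tr M_{e^{-y}}^n$ converge uniformly to $\ln\lambda(e^{-y})$ in a complex neighborhood of $y=0$, because the leading eigenvalue of $M_1$ is simple and strictly dominant. Their Taylor coefficients therefore converge, and
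$$\ln\lambda(e^{-y})=\ln q-\theta y+\tfrac12\sigma^2y^2+O(y^3).$$
Taking $z=e^{-\varepsilon/\sigma^2}$ in the definition of $h(\theta-\varepsilon)$ proves the lower bound.

Finally, $U(\theta-\varepsilon)<\varepsilon/\theta$ for all small $\varepsilon>0$. Convexity and $U(0)\leq1$ give the last assertion.
\end{proof}

\begin{remark}
The first MRRW bound over $\F_Q$, applied to $\pi(C)$, gives the same upper estimate with $\sigma^2$ replaced by $\theta(1-\theta)$. Theorem \ref{low} divides its leading constant by $\sigma^2/(\theta(1-\theta))$. This ratio is $5/3$ for $q=b=2$ and tends to $(q+1)/(q-1)$ as $b\to\infty$.
\end{remark}

For $0<\delta<\theta$, let $F(\delta)$ be the least of the six expressions in \eqref{known} and \eqref{imports}. Put $F(0)=1$ and $F(\theta)=0$, and let $F^*$ be the lower convex envelope of $F$ on $[0,\theta]$.

\begin{theorem}\label{final}
For every prime power $q$, every $b\geq2$ and every $0<\delta<1-q^{-b}$,
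$$R(\delta)\leq U(\delta)<F^*(\delta).$$
\end{theorem}
\begin{proof}
By Corollary \ref{elias} and Theorems \ref{hamming} and \ref{low}, we have $U<F$ on $(0,\theta)$. The function $F$ is continuous there, since $h$ is concave and each $J_l$ is convex. It is continuous at the endpoints because $1-h(\delta)\leq F(\delta)\leq1-\delta/\theta$.

Hence $F^*(\delta)=tF(\delta_1)+(1-t)F(\delta_2)$ for some $\delta_1,\delta_2\in[0,\theta]$ and $0<t<1$ with $\delta=t\delta_1+(1-t)\delta_2$; we allow $\delta_1=\delta_2$. If one of the $\delta_i$ is interior, then convexity of $U$ gives
$$U(\delta)\leq tU(\delta_1)+(1-t)U(\delta_2)<F^*(\delta).$$
Otherwise $F^*(\delta)=1-\delta/\theta$, and Theorem \ref{low} applies.
\end{proof}

\begin{remark}
Extend $F^*$ by zero beyond $\theta$; it remains convex. By \eqref{ball}, a step of \eqref{old} with $m\geq1$ contributes at least $mF^*(2r/m)-O(1)$ to the logarithm of the bound. By convexity, a fixed number of steps followed by any of the six rate bounds gives at best $q^{nF^*(\delta)-o(n)}$. For fixed $0<\delta<\theta$, Theorem \ref{final} improves on this by a factor $q^{\Omega(n)}$.
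\end{remark}

\begin{example}
Let $q=b=2$. For $\delta=0.3$, use Theorem \ref{markov} with $\eta=(0.9804,0.0196)$ and with $O_c$ the rotation through the acute angle $\varphi_c$, where $\sin^2\varphi_0=0.1185$ and $\sin^2\varphi_1=0.22$. For $\delta=0.4,0.5,0.6,0.7$, use Corollary \ref{explicit} with $P_{11}=0.2$ and $P_{01}=0.0705$, $0.0373$, $0.0146$, $0.0019$, respectively. Table \ref{tab2} lists the results. The parameters have not been optimized, and no proof depends on these numerical values.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\delta$&0.3&0.4&0.5&0.6&0.7\\ \hline
Sphere-packing&0.595&0.501&0.417&0.342&0.275\\
Plotkin&0.600&0.467&0.333&0.200&0.067\\
Elias&0.558&0.437&0.318&0.198&0.072\\
First MRRW bound for $\pi(C)$&1.050&0.745&0.461&0.213&0.036\\
Convex envelope of these four&0.554&0.424&0.295&0.165&0.036\\ \hline
\textbf{New upper bound}&\textbf{0.541}&\textbf{0.397}&\textbf{0.252}&\textbf{0.121}&\textbf{0.022}\\ \hline
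Gilbert--Varshamov (lower)&0.342&0.215&0.115&0.045&0.005\\ \hline
\end{tabular}
\medskip
\caption{Bounds on the rate of binary symbol-pair codes. The new bounds are rounded up, and the other entries are approximate.}\label{tab2}
\end{table}

\section*{Conclusion}
The recurrence \eqref{old} uses only the diameter of a ball in the deleted block. Replacing the ball by a template, and its diameter by an average distance, keeps the recursive structure. For fixed $q$ and $b\geq2$, it lowers the bounds \eqref{known} and \eqref{imports}, and their convex envelope, at every relative distance in $(0,1-q^{-b})$.

The right side of \eqref{new} involves $\Theta_b$, and we have not shown that the same factor can be used with $A_b$ in its place. It also remains open to compute $U(\delta)$ exactly and to close the logarithmic gap in Theorem \ref{low}.

\end{document}
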